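# When Extra Seats Replace Distances: Exact Bi-Criteria Metric Voting Beyond the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule that sees only rankings cannot always find the candidate closest to the voters on average. Banihashem et al. showed that on a line two seats repair this defect: some ordinal rule elects a pair whose sum-cost is at most that of the best single candidate. They also showed that in the plane no bounded number of seats does so. We give two answers to the question of when bounded committees are exact in this sense.

First, we consider log-concave electorates in Euclidean space, with arbitrary candidates. If the first principal component carries at most a $1-\eta$ fraction of the variance, then $O(\log(2/\eta))$ seats suffice, whatever the dimension and the number of candidates. When the dimension is unrestricted, this bound is tight, even for randomized rules. Eight seats suffice once that fraction is below an absolute constant.

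Second, we consider arbitrary finite electorates in a geodesic space, with candidates at distinct points and distance ties broken arbitrarily. A deterministic rule with a bounded number of seats can be exact if and only if the spheres of the space have bounded cardinality. For metric graphs with $\ell$ leaves and $r$ independent cycles, the worst-case number of seats is $\Theta(\ell+r)$.

## 1 Introduction

In the spatial model of elections, voters and candidates are points of a metric space, and each voter ranks the candidates by distance. The rule receives the rankings but not the distances. The resulting loss of efficiency is called *metric distortion* [1]. For a single winner and the sum of distances, the best deterministic guarantee is 3 [1, 12].

Banihashem et al. [2] asked whether additional seats can make up for the missing distances. The rule elects $k$ candidates, each voter pays her distance to the nearest of them, and the benchmark remains the best single candidate. We call a rule *exact* if its committee never costs more than this benchmark. Such a guarantee resembles the theorem of Bulow and Klemperer [4] for auctions, in which a small amount of an extra resource is worth more than full information.

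On the line, two seats are enough for exactness. In the plane, even $m-1$ seats for $m$ candidates are not [2]. Later work showed that $k$ seats give a ratio of $1+O(1/k)$ in every metric [17], but no such bound reaches 1. Is exactness, then, a peculiarity of the line?

We show that it is not. Log-concavity of the voter distribution is the classical regularity assumption of multidimensional voting [7]. Under this assumption, a constant number of seats is exact in every dimension, provided that the electorate is not almost one-dimensional. This reverses the worst-case picture: among log-concave electorates, the only hard ones are those close to a line. We also settle the worst-case question for geodesic spaces, by identifying those in which bounded committees can be exact.

### 1.1 Our contribution

Unless stated otherwise, our results concern the sum-cost. Candidates occupy distinct points, and voters may break distance ties arbitrarily.

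Consider a distribution with covariance $\Sigma\neq0$, and let $\lambda_1$ be the largest eigenvalue of $\Sigma$. Its *spread* is $1-\lambda_1/\operatorname{tr}\Sigma$, the share of the variance outside the first principal component. The rule $\mathrm{Minimax}_k$ chooses at most $k$ candidates so as to minimize the largest fraction of voters who prefer one outsider to all of them.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let the electorate be a mixture of log-concave distributions on $\mathbb R^D$, each of weight at least $w>0$ and spread at least $\eta>0$. If $k\ge K\ln(2/\eta)/w$, then $\mathrm{Minimax}_k$ is exact for every finite set of candidates in $\mathbb R^D$.*

A single log-concave electorate has $w=1$. Examples include Gaussians and uniform distributions on convex bodies. The electorate may be arbitrarily thin in all but two directions, and the candidates may lie outside its affine hull. Mixtures cover polarized electorates. Corollary 12 gives a version for finitely many sampled voters.

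The dependence on the spread is optimal.

**Theorem 2.** *Let $1\le k<\frac14\ln(1/\eta)-1$. For every ordinal rule with $k$ seats, possibly randomized, there is an election in $\mathbb R^{2k+1}$ on which its expected cost exceeds that of the best single candidate. The electorate is uniform on a box and has spread at least $\eta$.*

Over all dimensions, log-concave electorates of spread at least $\eta$ therefore need $\Theta(\log(2/\eta))$ seats. In two cases we obtain a small explicit number.

**Theorem 3.** *There is an absolute constant $\zeta_0>0$ such that $\mathrm{Minimax}_8$ is exact for every log-concave electorate in Euclidean space with $\lambda_1\le\zeta_0\operatorname{tr}\Sigma$. If costs are squared distances, it is exact for every log-concave electorate.*

We next drop all assumptions on the voters. Let $\kappa(X)$ be the least number of seats with which a deterministic rule is exact on all finite elections in the space $X$. Let $B(X)$ be the supremum of the number of points on a sphere of $X$. Either quantity may be infinite.

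**Theorem 4.** *For every geodesic space $X$ with at least two points, $\kappa(X)$ is finite if and only if $B=B(X)$ is finite. In that case $B\le\kappa(X)\le B^{O(B)}$.*

Spheres have two points on the line and infinitely many in the plane, which accounts for the contrast found in [2]. For networks we obtain the right order of growth.

**Theorem 5.** *A finite connected metric graph $X$ with $\ell$ leaves and cycle rank $r$ satisfies $\kappa(X)\le31(\ell+2r)+60$. Whenever $\ell+2r\ge2$, some such graph has $\kappa(X)\ge\ell+2r$.*

We have not optimized the constants. Theorem 5 has no counterpart for the max-cost, where a single vertex of degree three rules out exactness (Proposition 18).

| Space | Electorate | Seats for exact sum-cost |
|---|---|---|
| Line | arbitrary | 2 [2] |
| Plane | arbitrary | unbounded [2] |
| Euclidean, all dimensions | log-concave, spread $\ge\eta$ | $\Theta(\log(2/\eta))$ |
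| Euclidean, all dimensions | log-concave, spread $\ge1-\zeta_0$ | at most 8 |
| Geodesic | arbitrary | bounded iff $B(X)<\infty$ |
| Graphs with parameters $\ell,r$ | arbitrary | $\Theta(\ell+r)$ for the worst graph |

*Table 1: The last four rows are proved here.*

### 1.2 Related works

The model and the notion of 1-distortion are due to Banihashem et al. [2]. Our Lemma 17 adapts their device of moving one voter without changing any ballot. To our recollection, their conference version also gives an impossibility for the class of all tree metrics, and the case of stars in that lemma should be credited to it.

Committees that few voters would abandon for an outsider originate with Condorcet winning sets [11]. Jiang, Munagala and Wang [14] showed that $k$ seats can keep this fraction at $O(1/k)$. The constant was improved by Charikar et al. [9] and by Song, Nguyen and Lin [21]. Peters [17] proved that a fraction $\alpha$ implies 1-distortion at most $(1+\alpha)/(1-\alpha)$, improving a bound in a preliminary version of [21]. This is the work closest to ours. It bounds the losses of the voters who prefer the outsider, whereas exactness requires that the gains of the other voters outweigh those losses.

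Lotteries can beat distortion 3 with bounded support [6], and even with two candidates [19]. Unrestricted lotteries achieve 2.137 [20]. These guarantees are approximate. If the benchmark is the best $k$-committee, distortion is unbounded with $k\ge3$ seats [8], and bounded distortion needs exponentially many seats [5].

Caplin and Nalebuff [7], extending Grünbaum's inequality [13], showed that in a log-concave electorate no alternative beats the mean by more than a $1-1/e$ majority. The squared-distance part of Theorem 3 combines this classical $1/e$ argument with [21]. Ordinary distances need a different argument, and Theorem 2 shows that they behave differently.

## 2 Preliminaries

**Metric space.** A *sphere* of $(X,d)$ is a set $\{y:d(x,y)=R\}$ with $R>0$. The space is *geodesic* if any two points are joined by a path whose length is their distance. A *metric graph* is a finite connected graph with positive edge lengths, whose points include the interiors of the edges. Its cycle rank is the number of edges outside a spanning tree. We allow infinite rays and count them as leaves.

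**Election.** An election consists of a set $C\subseteq X$ of $m$ candidates and a probability distribution $\mu$ of voters with finite first moment. In a *finite* election there are $n$ equally weighted voters, who may share locations. Each voter $v$ has a strict ranking $\succ_v$ such that $d(v,a)<d(v,b)$ implies $a\succ_v b$. We write $c\succ_v S$ if $v$ prefers $c$ to every member of $S$.

**Social cost.** For nonempty $S\subseteq C$, let $d(v,S)=\min_{s\in S}d(v,s)$. The sum-cost is $\mathrm{cost}(S)=\mathbb E_{v\sim\mu}\,d(v,S)$, and $\mathrm{OPT}=\min_{c\in C}\mathrm{cost}(c)$. The max-cost replaces the expectation by a maximum.

**Voting rule and distortion.** A rule with $k$ seats maps the rankings (for a continuum of voters, their distribution) to a nonempty set of at most $k$ candidates. Its *1-distortion* on a class of elections is the worst ratio of its cost to $\mathrm{OPT}$. The rule is *exact* on the class if its cost is always at most $\mathrm{OPT}$.

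**Margin.** Let $M(S)=\max_{c\in C}\mu\{v:c\succ_vS\}$. Thus $\mathrm{Minimax}_k$ minimizes $M(S)$ subject to $1\le|S|\le k$.

**Theorem 6** (Song, Nguyen and Lin [21]; see [10, Theorems 3 and 4]). *The output $S$ of $\mathrm{Minimax}_k$ satisfies $M(S)\le5/k$, and also $M(S)\le1-t+t^k$ for all $t\in[0,1]$.*

This is stated there for finite elections. It extends to any distribution of rankings by rational approximation, since there are finitely many committees.

**Log-concavity.** A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. We write $A\lesssim A'$ if $A$ is at most an absolute constant times $A'$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $\|\cdot\|_p$ denotes the $L^p(\mu)$ norm. We use three known facts.

- **(L1)** [3, 18] Integrating a log-concave function over some of its variables gives a log-concave function. Affine images of log-concave measures are log-concave.
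- **(L2)** [16, Section 5] A real log-concave variable $Z$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr[|Z-\mathbb EZ|>ts]\le e^{1-t}$. A log-concave vector in $\mathbb R^2$ with nonsingular covariance $\Gamma$ has density $\lesssim(\det\Gamma)^{-1/2}$.
- **(L3)** [15] Under a log-concave measure with covariance $\Sigma$, every 1-Lipschitz function has variance $\lesssim(\operatorname{tr}\Sigma^2)^{1/2}$.

Fact (L3) is needed only for Theorem 3.

## 3 Log-concave election: the losses and gains of a committee

In this section we show that if few voters are closer to a point $c$ than to a set $S$, then their total loss is small compared with the total gain of the others.

**Theorem 7.** *Let $\mu$ be log-concave on $\mathbb R^D$ with spread at least $\eta>0$. Let $S\subset\mathbb R^D$ be finite and nonempty, let $c\in\mathbb R^D$, and put $g(v)=d(v,S)-d(v,c)$. If $a=\mu\{g>0\}\le1/4$, then*
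$$\mathbb E\,g_+\lesssim\big(a\ln(2/\eta)+a^{1/3}\big)\,\mathbb E\,g_-.$$

We may assume that $a>0$ and that $c$ is the origin. Define
$$q(v)=d(v,S)^2-|v|^2=\min_{s\in S}\big(|s|^2-2\langle s,v\rangle\big),\qquad\rho^2=\mathbb E|v|^2,\qquad T(s)=\mu\{q>s\}.$$
The function $q$ is concave and has the same sign as $g$. Since $(d(v,S)-|v|)^2\ge0$, for $v\ne0$ we have
$$g(v)\le\frac{q(v)}{2|v|}.\tag{1}$$
The set $\{(v,s):q(v)>s\}$ is convex, so $T$ is log-concave by (L1).

The difficulty is the factor $1/|v|$, which gives great weight to the voters near $c$. All of these voters may prefer $c$. We will show that their preference must then be weak: on every slice near $c$, the integral of $q_+$ is at most proportional to $a$. Each dyadic scale of distances thus contributes $O(a)$ times the total gain, and only $O(\log(2/\eta))$ scales matter.

### 3.1 Analysis

We first fix the scale of $q$.

**Lemma 8.** *There is $b>0$ with $T(-b)=1/2$. For $s\ge0$ we have $T(s)\le a2^{-s/b}$. In particular, $\mathbb Eq_+\lesssim ab$ and $\|q_+\|_3\lesssim a^{1/3}b$.*

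*Proof.* Restrict the affine functions defining $q$ to the affine hull of the support. Any that is constant there is positive, because $a>0$. The others have null level sets. Hence $T$ is continuous on $(-\infty,0]$, where it decreases from 1 to $a$, and $b$ exists.

Log-concavity at the points $-b,0,s$ gives $2a\ge(2T(s))^{b/(s+b)}$. Therefore $T(s)\le a(2a)^{s/b}\le a2^{-s/b}$. The moment bounds follow by integration. ∎

The next lemma is the main step.

**Lemma 9.** *Let $Z$ be a linear function of $v$ with $\mathbb EZ^2=\rho^2$, and let $0<\tau\le\rho$. Then*
$$\mathbb E\frac{q_+}{\sqrt{Z^2+\tau^2}}\lesssim\frac{ab}{\rho}\ln\frac{2\rho}{\tau}.$$

*Proof.* If $Z$ is almost surely constant, then $|Z|=\rho$ and Lemma 8 suffices. Otherwise $Z$ has a log-concave density $p$.

*Step 1: $p(t)\le10/\rho$ for $|t|\le\rho/4$.* This follows from (L2) if the standard deviation of $Z$ is at least $\rho/10$. If it is smaller, we may assume $\mathbb EZ\in[0.99\rho,\rho]$. By Chebyshev's inequality, $[\rho/2,3\rho/2]$ then has mass above $0.95$, so it contains a point with $p\ge0.95/\rho$. If $p(t)>10/\rho$ for some $t\le\rho/4$, log-concavity gives $p\ge0.95/\rho$ on $[\rho/4,\rho/2]$. The total mass would then exceed 1.

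*Step 2: slices.* Choose affine coordinates on the hull of the support, with $Z$ as the first coordinate. Multiply the density of $\mu$ by $\mathbf 1[q>s]$ and integrate out the other coordinates. Call the result $\Psi(t,s)$, where $t$ is the value of $Z$. By (L1), $\Psi$ is jointly log-concave. It is nonincreasing in $s$, and
$$\Psi(t,s)\le p(t),\qquad\int\Psi(t,s)\,dt=T(s).$$

We have $\Pr[|Z|\le\rho/200]\le1/10$ by Step 1, and $\Pr[|Z|>3\rho]\le1/9$. As $T(-b)=1/2$, the event $\{q>-b,\ \rho/200<|Z|\le3\rho\}$ has mass above $1/4$. Hence there is $t_1$ with
$$|t_1|>\rho/200,\qquad\Psi(t_1,-b)\ge1/(24\rho).$$

*Step 3: interpolation.* Fix $t_0$ with $|t_0|\le\rho/400$, and let $\psi(s)=\Psi(t_0,s)$ for $s\ge0$. Step 1 gives $\Psi(t_1,-b)\ge\psi(s)/240$. By log-concavity, for all $\lambda\in[0,1]$,
$$\Psi\big((1-\lambda)t_0+\lambda t_1,\ (1-\lambda)s-\lambda b\big)\ge\psi(s)/240.$$
Let $\lambda$ range over $[0,\Lambda]$, where $\Lambda\le1$. The first argument sweeps an interval of length at least $\Lambda\rho/400$, and the second is at least $(1-\Lambda)s-\Lambda b$. Thus
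$$\Lambda\rho\,\psi(s)\lesssim T\big((1-\Lambda)s-\Lambda b\big).\tag{2}$$

For $s\ge3b$, take $\Lambda=1/2$ in (2). This gives $\psi(s)\lesssim T(s/3)/\rho$, so $\int_{3b}^\infty\psi\lesssim ab/\rho$ by Lemma 8.

For $s\le3b$, take $\Lambda=s/(s+b)$. This gives $s\psi(s)\lesssim ab/\rho$. To integrate this bound, assume $\psi(0)>0$ and let $s_0=\sup\{s\in[0,3b]:\psi(s)\ge\psi(0)/2\}$. Then $s_0\psi(0)\lesssim ab/\rho$. On $(s_0,3b]$, log-concavity gives $\psi(s)\le\psi(0)2^{-s/s_0}$, read as 0 if $s_0=0$. Hence $\int_0^{3b}\psi\le2s_0\psi(0)\lesssim ab/\rho$.

Together, the two ranges give
$$\int_0^\infty\Psi(t_0,s)\,ds\lesssim ab/\rho\qquad\text{whenever }|t_0|\le\rho/400.$$

*Step 4: integration.* Splitting at $|Z|=\rho/400$, we obtain
$$\mathbb E\frac{q_+}{\sqrt{Z^2+\tau^2}}\le\int_{|t|\le\rho/400}\frac{\int_0^\infty\Psi(t,s)\,ds}{\sqrt{t^2+\tau^2}}\,dt+\frac{400}{\rho}\,\mathbb Eq_+\lesssim\frac{ab}{\rho}\ln\frac{2\rho}{\tau}.\qquad∎$$

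The spread enters only through the following bound, which controls the smallest scales.

**Lemma 10.** $\big\|\,1/|v|\,\big\|_{7/4}\lesssim1/(\rho\sqrt\eta)$.

*Proof.* Let $\sigma^2=\operatorname{tr}\Sigma$ and $R=\sigma\sqrt\eta$. Use an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The even-indexed eigenvalues sum to at least $(\sigma^2-\lambda_1)/2\ge R^2/2$, and so do the odd-indexed ones. For a sign vector $\epsilon$, put
$$Y_\epsilon=\Big(\sum_{i\text{ odd}}\epsilon_iv_i,\ \sum_{i\text{ even}}\epsilon_iv_i\Big).$$
This vector is log-concave, and its covariance is diagonal with both entries at least $R^2/2$. By (L2), its density is $\lesssim R^{-2}$. Treating $|Y_\epsilon|\le R$ and $|Y_\epsilon|>R$ separately gives $\mathbb E|Y_\epsilon|^{-15/8}\lesssim R^{-15/8}$.

For each $v$, the average of $|Y_\epsilon|^2$ over $\epsilon$ is $|v|^2$. Jensen's inequality therefore yields
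$$\big\|\,1/|v|\,\big\|_{15/8}\lesssim1/R.$$
This proves the lemma when $\rho\le2\sigma$.

Suppose now that $\rho>2\sigma$. The mean of $\mu$ has norm $\sqrt{\rho^2-\sigma^2}>5\rho/6$. Applying (L2) in the direction of the mean, the event $F=\{|v|<\rho/2\}$ has mass at most $e^{1-\rho/(3\sigma)}$. By Hölder's inequality,
$$\big\|\,1/|v|\,\big\|_{7/4}\le\frac2\rho+\mu(F)^{4/105}\,\big\|\,1/|v|\,\big\|_{15/8}\lesssim\frac1\rho+\frac\sigma\rho\cdot\frac1R\lesssim\frac1{\rho\sqrt\eta}.\qquad∎$$

*Proof of Theorem 7.* The event $\{q\le-b,\ |v|\le2\rho\}$ has mass at least $1/4$. On this event (1) gives $g\le-b/(4\rho)$, so
$$\mathbb Eg_-\ge\frac b{16\rho}.\tag{3}$$

To bound the losses, let $\tau=\rho\eta^{7/2}$. Considering $|v|\ge\tau$ and $|v|<\tau$ in turn, (1) gives
$$2g_+\le\frac{q_+}{|v|}\le\frac{\sqrt2\,q_+}{\sqrt{|v|^2+\tau^2}}+\tau^{1/6}\,q_+\,|v|^{-7/6}.\tag{4}$$

For the first term, use an orthonormal basis that diagonalizes $\mathbb E[vv^{\mathsf T}]$, and let $Z_\epsilon=\sum_i\epsilon_iv_i$. Then $\mathbb EZ_\epsilon^2=\rho^2$ for every sign vector $\epsilon$. For each $v$, the average of $Z_\epsilon^2$ over $\epsilon$ is $|v|^2$. Since $x\mapsto(x+\tau^2)^{-1/2}$ is convex, Jensen's inequality and Lemma 9 show that the first term has expectation $\lesssim(ab/\rho)\ln(2/\eta)$.

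By Hölder's inequality and Lemmas 8 and 10, the expectation of the second term is at most
$$\tau^{1/6}\,\|q_+\|_3\,\big\|\,1/|v|\,\big\|_{7/4}^{7/6}\lesssim a^{1/3}b/\rho.$$
Comparing (4) with (3) completes the proof. ∎

**Corollary 11.** *There is an absolute constant $a_0>0$ such that, for $\mu$, $S$ and $c$ as in Theorem 7, the bound $\mu\{g>0\}\le a_0/\ln(2/\eta)$ implies $\mathbb Eg_+\le\frac12\mathbb Eg_-$. In that case either $\mathbb Eg<0$, or $g=0$ almost surely.*

## 4 Upper bounds

### 4.1 Log-concave electorates

*Proof of Theorem 1.* Let $K=10/a_0$. Call a committee $S$ *good* if $\mu\{d(v,c)<d(v,S)\}\le10/k$ for every $c\in C$. For a good committee, this event has mass at most $10/(kw)\le a_0/\ln(2/\eta)$ under each component of the mixture. Applying Corollary 11 to each component and summing gives $\mathrm{cost}(S)\le\mathrm{cost}(c)$ for every $c$. By Theorem 6, the output of $\mathrm{Minimax}_k$ is good. ∎

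The rule needs only a sample of the rankings.

**Corollary 12.** *Under the assumptions of Theorem 1, fix the $m$ candidates, draw $n$ independent voters from $\mu$, and run $\mathrm{Minimax}_k$ on their rankings.*

1. *If $n\ge k\big((k+1)\ln m+\ln(1/\xi)\big)$, then with probability at least $1-\xi$ the output costs at most $\mathrm{OPT}$, with costs measured under $\mu$.*
2. *With probability tending to 1 as $n\to\infty$, the output also costs at most the best single candidate in the finite election formed by the $n$ voters.*

*Proof.* Suppose that $S$ is not good, as witnessed by $c$. By the Chernoff bound, the probability that at most $5n/k$ sampled voters prefer $c$ to $S$ is at most $e^{-n/k}$. There are at most $m^k$ committees, so Theorem 6 and a union bound prove the first part.

For each of the finitely many pairs of a good $S$ and a candidate $c$, Corollary 11 shows that $d(v,S)-d(v,c)$ has negative mean or vanishes almost surely. The second part follows from the law of large numbers. ∎

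We next show that eight seats are enough when no direction dominates.

*Proof of Theorem 3.* Taking $t=3/4$ in Theorem 6, the output $S$ has $M(S)<0.36$. Fix a candidate $c$, place it at the origin, and define $g,q,T,\rho$ as in Section 3. If $T(0)=0$, then almost no voter loses and we are done.

Otherwise $\ln T$ is concave and finite near 0, and a supporting line there gives
$$T(s)\le0.36\,e^{-hs}\qquad\text{for all }s\in\mathbb R.$$
Here $h>0$, since $T(s)\to1$ as $s\to-\infty$. Let $x_0=\ln(1/0.36)>1.02$ and $\tilde q=\max(q,-x_0/h)$. Then $\|\tilde q\|_3\lesssim1/h$, and
$$\mathbb Eq\le\mathbb E\tilde q=-\frac{x_0}h+\int_{-x_0/h}^\infty T(s)\,ds\le\frac{1-x_0}h<-\frac{0.02}h.$$
This proves the claim for squared distances.

For ordinary distances, let $W=\rho/|v|$. By (1) and Hölder's inequality,
$$2\rho\,\mathbb Eg\le\mathbb E[\tilde qW]\le-\frac{0.02}h+\|\tilde q\|_3\,\|W-1\|_{3/2}.$$
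It remains to show that $\|W-1\|_{3/2}\to0$ uniformly as $\zeta=\lambda_1/\operatorname{tr}\Sigma\to0$.

By (L3), $\operatorname{Var}|v|\lesssim\sqrt\zeta\operatorname{tr}\Sigma\le\sqrt\zeta\rho^2$. Hence
$$\mathbb E(|v|/\rho-1)^2=2(1-\mathbb E|v|/\rho)\le2\operatorname{Var}|v|/\rho^2\lesssim\sqrt\zeta.$$
The event $G=\{\,||v|/\rho-1|>\zeta^{1/8}\}$ therefore has mass $\lesssim\zeta^{1/4}$. For small $\zeta$, we have $|W-1|\lesssim\zeta^{1/8}$ outside $G$, and $\|W\|_{7/4}\lesssim1$ by Lemma 10. Hölder's inequality on $G$ now gives
$$\|W-1\|_{3/2}\lesssim\zeta^{1/8}+\mu(G)^{2/21}\lesssim\zeta^{1/42}.\qquad∎$$

### 4.2 Arbitrary electorates in geodesic spaces

We now consider finite elections. A small margin is no longer sufficient, because almost all voters may be nearly indifferent between the committee and an outsider. We will use the fact that such voters can be served by only a few committee members.

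Let $S\subset X$ be finite and nonempty, let $c\notin S$, and put $\delta=d(c,S)$. Call $s\in S$ a *neighbor* of $c$ if some point $x\in X$, its *witness*, satisfies
$$d(x,s)=d(x,S)>d(x,c)-\delta/2.$$
Taking $x=c$ shows that a neighbor exists. Let $N(X)$ be the supremum of the number of neighbors over all $S$ and $c$.

**Lemma 13.** *If $\mathrm{cost}(S)>\mathrm{OPT}$, then there is a nonempty $A\subseteq S$ with $|A|\le N(X)$ such that the voters whose favorite member of $S$ lies outside $A$ have mass less than $2M(S)$.*

*Proof.* Let $c$ be optimal, so $c\notin S$, and let $A$ be the set of its neighbors. On replacing $c$ by $S$, only voters with $c\succ_vS$ can lose. They have mass at most $M(S)$, and each loses at most $\delta$. Every voter whose favorite lies outside $A$ gains at least $\delta/2$. Since the losses exceed the gains, the claim follows. ∎

The following rule either reduces the best margin of $N$ seats by a factor greater than three, or spreads the voters over many members.

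> **Algorithm 1.** *Input:* the rankings and an integer $N\ge1$.
>
> 1. Let $S_0$ be the output of $\mathrm{Minimax}_N$, and let $M_0=M(S_0)$. If $M_0=0$, return $S_0$.
> 2. Set $U=S_1=\emptyset$. While $\mu(U)<(N+2)M_0$ and some candidate $c$ has $\mu\{v\notin U:c\succ_vS_0\}\ge M_0/6$, add $c$ to $S_1$ and add those voters to $U$.
> 3. If $\mu(U)\ge(N+2)M_0$, return $S_0\cup S_1$.
> 4. Otherwise, let $S_2$ be the output of $\mathrm{Minimax}_{30(N+2)}$ on the voters in $U$, and return $S_0\cup S_2$.

**Theorem 14.** *Algorithm 1 uses at most $31N+60$ seats. It is exact in every metric space with $N(X)\le N$.*

*Proof.* The loop runs at most $6(N+2)$ times, which gives the size bound. If $M_0=0$, every voter has her first choice. Otherwise, suppose that the output $S$ costs more than $\mathrm{OPT}$, and take $A$ from Lemma 13.

Suppose that $S$ is returned in Step 3. Every voter in $U$ has her favorite member of $S$ in $S_1$. Each member of $S_1$ is the favorite of a mass at most $M_0$, because those voters prefer it to $S_0$. The voters whose favorite lies outside $A$ therefore have mass at least $\mu(U)-NM_0\ge2M_0\ge2M(S)$. This contradicts Lemma 13.

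Suppose that $S$ is returned in Step 4, and fix a candidate $c$. The voters outside $U$ who prefer $c$ to $S$ have mass less than $M_0/6$, since the loop has stopped. By Theorem 6, those inside $U$ have mass at most $5\mu(U)/(30(N+2))<M_0/6$. Hence $M(S)<M_0/3$.

A voter who prefers a candidate to $A$ either prefers it to $S$ or has her favorite outside $A$. Lemma 13 thus gives $M(A)<3M(S)<M_0$. As $|A|\le N$, this contradicts the choice of $S_0$. ∎

It remains to bound the number of neighbors. We begin with graphs.

**Lemma 15.** *A metric graph with $\ell$ leaves and cycle rank $r$ has $N(X)\le\ell+2r$.*

*Proof.* Let $s$ be a neighbor with witness $x$. A geodesic from $x$ to $c$ avoids $S$, since otherwise $d(x,c)\ge d(x,S)+\delta$. A geodesic from $x$ to $s$ meets $S$ only at $s$.

Subdivide the graph so that $c$ and all points of $S$ are vertices, and truncate any rays beyond them. By the previous paragraph, every neighbor is adjacent to the component of $c$ in the graph with $S$ deleted. Take a spanning tree of this component and attach each neighbor as a leaf.

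Extend this tree to a spanning tree of the whole graph, one pendant edge at a time. The number of leaves never decreases. Each leaf of the final tree is a leaf of the graph or an endpoint of one of the $r$ omitted edges. ∎

For general geodesic spaces, we show that a large family of neighbors forces a large sphere.

**Lemma 16.** *If $X$ is geodesic and every sphere has at most $B$ points, where $B\ge2$, then $N(X)<3B^{2B+3}$.*

*Proof.* Suppose that $c$ has at least $3B^{2B+3}$ neighbors $s_i$, with witnesses $x_i$. Let $R_i=d(x_i,s_i)$. The witness inequality excludes $x_i\in S$, so $R_i>0$. Let $O_i$ be the sphere of radius $R_i$ about $x_i$, and let $Q_i$ be a geodesic from $x_i$ to $s_i$.

Every point of $Q_i$ has $s_i$ as a nearest member of $S$. So if $Q_i$ meets $Q_j$, then $s_j$ is also nearest to $x_i$, that is, $s_j\in O_i$. Each $Q_i$ therefore meets at most $B-1$ others. Choosing greedily, we keep at least $3B^{2B+2}$ indices whose paths $Q_i$ are pairwise disjoint, and discard the rest.

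Write $y\preceq x$ if $d(c,y)+d(y,x)=d(c,x)$. This relation is transitive. If $y\preceq x$, then every point $z$ on a geodesic from $y$ to $x$ satisfies $y\preceq z\preceq x$. Let $I(y)=\{i:y\preceq x_i\}$. For a point $y$ with $d(c,y)\ge\delta/2$, we make two observations.

- **(a)** If $j\in I(y)$, then $d(x_j,y)\le d(x_j,c)-\delta/2<R_j$.
- **(b)** If $i,j\in I(y)$, then some $z\in O_j$ satisfies $z\in Q_i$ or $y\preceq z\preceq x_i$.

To prove (b), follow a geodesic from $y$ to $x_i$ and then follow $Q_i$. The distance to $x_j$ starts below $R_j$ by (a), and ends at $d(x_j,s_i)\ge R_j$.

We now construct a chain $y_0\preceq y_1\preceq\dots\preceq y_L$, with $L=2B+1$, and indices $j_t\in I(y_t)$.

For every $i$, the path from $c$ through $x_i$ to $s_i$ crosses the sphere of radius $\delta/2$ about $c$. By disjointness, at most $B$ of these paths cross it on their part $Q_i$. So some point $y_0$ of this sphere has $|I(y_0)|\ge|I(c)|/B-1$.

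Given $y_t$, choose any $j_t\in I(y_t)$. By (b) and the same counting, there is $y_{t+1}\in O_{j_t}$ with
$$y_t\preceq y_{t+1},\qquad|I(y_{t+1})|\ge|I(y_t)|/B-1.$$
Since $n/B+1\ge(n+2)/B$, induction gives $|I(y_t)|+2\ge3B^{2B+1-t}$. These lower bounds on $|I(y_t)|$ are positive for all $t\le L$, so the construction can be completed. By (a), we have $j_t\notin I(y_{t+1})$. As the sets $I(y_t)$ decrease, the indices $j_t$ are distinct.

Finally, for each $t<L$, apply (b) at $y_t$ to the indices $j_t$ and $j_L$. We obtain $z_t\in O_{j_L}$ with either $z_t\in Q_{j_t}$ or $y_t\preceq z_t\preceq x_{j_t}$. One of these alternatives holds for at least $B+1$ values of $t$. Among these values, $z_t=z_u$ for some $t<u$.

In the first alternative, $Q_{j_t}$ meets $Q_{j_u}$, which is impossible. In the second,
$$y_{t+1}\preceq y_u\preceq z_u=z_t\preceq x_{j_t},$$
which contradicts $j_t\notin I(y_{t+1})$. ∎

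A geodesic space with two points has $B(X)\ge2$, as one sees from their midpoint. Theorem 14 and Lemmas 15 and 16 therefore give the upper bounds in Theorems 4 and 5.

## 5 Lower bounds

### 5.1 Lower bounds for the sum-cost

We first show that nearly one-dimensional electorates need many seats. The rankings in our construction do not reveal which direction of the electorate is long.

*Proof of Theorem 2.* Let $m=2k$ and define $\varepsilon>0$ by $m\varepsilon^2=4\eta$. The hypothesis on $k$ gives $m\varepsilon^2\le1$. Let $e_0,\dots,e_m$ be an orthonormal basis, and let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$.

For each $j\in[m]$ we define an election $I_j$. Put $w_j=1$, and $w_i=\varepsilon$ for $i\ne j$. The voter is $v=\sum_{i=1}^mw_iU_ie_i$. This distribution is uniform on a box, and its spread is
$$\frac{(m-1)\varepsilon^2}{1+(m-1)\varepsilon^2}\ge\eta.$$
For sufficiently small $\gamma>0$, place the candidates at
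$$c_i=e_j+\frac\gamma{w_i}e_i+h_ie_0,\qquad h_i^2=\varepsilon^2-2\gamma\,\mathbf 1[i=j]-\frac{\gamma^2}{w_i^2}.$$
Expanding the square gives
$$d(v,c_i)^2=\Delta^2-2\gamma U_i,\qquad\text{where }\Delta^2=|v-e_j|^2+\varepsilon^2.$$
Each voter thus ranks the candidates by decreasing $U_i$. The distribution of rankings is uniform in every $I_j$, so the distribution of the rule's output does not depend on $j$ or $\gamma$. Choose $j$ such that $c_j$ is elected with probability at most $1/2$, and consider $I_j$.

For a committee $S$, write $U_S=\max_{c_i\in S}U_i$. Since $\Delta\ge\varepsilon$, as $\gamma\to0$ we have
$$\mathrm{cost}(S)-\mathrm{cost}(c_j)=\gamma\,\mathbb E\frac{U_j-U_S}\Delta+O(\gamma^2).$$
Moreover, $(1-U_j)^2\le\Delta^2\le(1-U_j)^2+4\eta$, and hence
$$\frac{U_j-U_S}\Delta\ge\frac{1-U_S}{\sqrt{(1-U_j)^2+4\eta}}-1.$$
The fraction on the right is always nonnegative. If $c_j\notin S$, its numerator and denominator are independent, so its expectation is at least
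$$\frac1{k+1}\int_0^1\frac{dy}{\sqrt{y^2+4\eta}}\ge\frac{\ln(1/\eta)}{2(k+1)}.$$
The expected cost of the rule therefore exceeds $\mathrm{cost}(c_j)$ by at least
$$\gamma\Big(\frac{\ln(1/\eta)}{4(k+1)}-1\Big)-O(\gamma^2),$$
which is positive for small $\gamma$. ∎

For arbitrary electorates, every large sphere is an obstruction. The argument uses distance ties.

**Lemma 17.** *Every metric space satisfies $\kappa(X)\ge B(X)$.*

*Proof.* Let $c_0,\dots,c_k$ be distinct points at distance $R$ from a point $x$. Voter $v_i$ ranks them by their distance from $c_i$, breaking ties by index. In election $I_j$, voter $v_j$ is at $c_j$ and all other voters are at $x$. The same rankings are consistent with every $I_j$.

A deterministic rule with $k$ seats omits some $c_j$. In $I_j$, the total distance to $c_j$ is $kR$, while the total distance to the elected committee $S$ is $kR+d(c_j,S)>kR$. ∎

This completes the proof of Theorem 4. For Theorem 5, take one vertex with $\ell$ pendant edges and $r$ cycles attached to it. A small sphere about this vertex has $\ell+2r$ points.

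### 5.2 Lower bound for the max-cost

On the line, four seats are exact for the max-cost [2]. Unlike the guarantee for the sum-cost, this one fails as soon as the space branches.

**Proposition 18.** *Let $X$ be a metric graph with a vertex of degree at least three. For the max-cost, every deterministic rule with $k$ seats has 1-distortion at least $1+1/k$ on $X$.*

*Proof.* For small $\varepsilon$, three segments of length $k\varepsilon$ leaving the vertex form an isometrically embedded star. Identify the union of two of them with $[-k\varepsilon,k\varepsilon]$.

There are candidates $c_0,\dots,c_k$ and voters $v_0,\dots,v_k$. Voter $v_i$ ranks the candidates $c_h$ by increasing $|h-i|$, breaking ties by index. In election $I_j$, candidate $c_h$ is at $(h-j)\varepsilon$. Each voter $v_h$ with $h\ne j$ is at $c_h$, and $v_j$ is at the end of the third segment. The rankings are consistent with every $I_j$.

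The rule omits some $c_j$. In $I_j$, this candidate has max-cost $k\varepsilon$, while $v_j$ is at distance at least $(k+1)\varepsilon$ from the committee. ∎
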